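# LOWER BOUNDS THAT MATCH THE GENERALIZED QUADRATIC PROGRAMMING METHOD AT THE KUHN-TUCKER CUSP AND UNDER FRITZ JOHN ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wiest and Polak proved that their generalized quadratic programming (GQP) method converges linearly at regular minimizers. They also reported linear convergence at the Kuhn-Tucker cusp, where the constraint qualification fails. We show that, for the method as stated, the cost error at this cusp is asymptotic to $4\gamma/k^2$, where $\gamma$ is the curvature parameter of the method. The constant is optimal among deterministic first-order methods whose evaluations remain feasible whenever the cusp is bent by a function with $\gamma$-Lipschitz derivative.

More generally, we replace the constraint qualification by two error bounds, with exponents $q$ and $\nu$. Such bounds hold for every analytic or semialgebraic problem whose level set is compact and contains a single Fritz John point. When $q/2+\nu>1$, the method with exact subproblems has error $O(k^{-1/(q/2+\nu-1)})$. For $\nu=0$, $q\ge2$, and for $1\le2\nu\le q$, we prove that its worst-case complexity is optimal up to a constant factor on a normalized class of problems with Lipschitz gradients that satisfy these bounds, in dimension four or more. This lower bound applies to all randomized methods that return a feasible point, wherever they evaluate the functions.

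## KEY WORDS

Feasible descent methods, generalized quadratic program, moving balls, constraint qualification, rate of convergence, oracle complexity.

## 1. INTRODUCTION

Our subject is the speed at which feasible points can be made to approach a solution of

$$\min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le0,\ j=1,\dots,p\} \tag{1.1}$$

when no constraint qualification is assumed. The GQP method of [Wie.1] replaces every function in (1.1) by its linearization plus $\frac12\gamma|h|^2$ and uses the solution of the resulting problem as a search direction. The bound on its rate of convergence obtained there does not contain the Fritz John multiplier $\mu^0$ of the cost, whereas the bound for the method of centers [Pol.1] deteriorates as $\mu^0\to0$. The proof assumes the Mangasarian-Fromovitz constraint qualification (MFCQ), second-order conditions and strict complementarity.

It is natural to hope that the result extends to $\mu^0=0$. Indeed, Section 6 of [Wie.1] reports that on the cusp problem of Kuhn and Tucker [Kuh.1] the GQP method converges linearly and the method of centers does not. We show that this extension is false, and we determine what replaces it.

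When $\gamma$ bounds the curvature of the data, the GQP iteration is the moving balls method of [Aus.1]. Rates for that method and its variants are derived under MFCQ in [Bol.1, Yu.1, Xu.1]. In [Liu.1], MFCQ is weakened to a bounded multiplier property. These rates are upper bounds, expressed through the Kurdyka-Łojasiewicz exponent of an auxiliary function. Without a qualification, [Hin.1, Jia.1] bound the work needed by other methods to make a Fritz John residual small. Lower bounds under gradient inequalities are known for unconstrained problems in high dimension [Yue.1, Mas.1]. We know of no earlier matching upper and lower bounds on the cost error at a degenerate constrained minimizer.

We work with two error bounds. The first says that the Fritz John optimality function is at least $a^2e^q$ in magnitude, where $e$ is the cost error. The second says that no multiplier vector makes the gradient of the Lagrangian smaller than $be^\nu$ and the complementarity gap smaller than $be$. Our main result, Theorem 4.1, is that after normalization the number of evaluations needed to find a feasible point with error $\varepsilon$ is of the exact order

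$$\frac1{ab}\int_\varepsilon^1\frac{de}{e^{q/2+\nu}}, \tag{1.2}$$

and that the GQP method attains this order. The result requires $n\ge4$, sufficiently small constants $a\le b$, and either $\nu=0$, $q\ge2$ or $1\le2\nu\le q$. In these classes the method cannot be accelerated by memory, randomization, higher derivatives or infeasible trial points.

The Kuhn-Tucker cusp has $q=3$ and $\nu=0$. For it we obtain the exact asymptotic error, together with two lower bounds that involve only bent copies of this one planar problem.

Our hard problems conceal a random path from the method. This idea comes from lower bounds for local search [Ald.1]. Winding paths were used for smooth unconstrained problems in [Vav.1], and unpredictable random walks in [Bub.1]. Here the path is the axis of a shrinking feasible set, whose shape must satisfy both error bounds at every scale.

Section 2 recalls the algorithms. Section 3 introduces the error bounds and derives the rate of convergence, Section 4 proves the matching lower bound, and Section 5 treats the Kuhn-Tucker problem. The results quoted from other fields are stated in the Appendix.

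## 2. PROPERTIES OF THE GQP-BASED ALGORITHMS

Throughout, the functions $f^j$ have locally Lipschitz gradients, $X$ is the feasible set, $x_0\in X$, and the level set

$$L\triangleq\{x\in X\mid f^0(x)\le f^0(x_0)\}$$

is compact. The *cost error* is $e(x)\triangleq f^0(x)-\min_Xf^0$. For fixed $\gamma>0$, let

$$\tilde f^0(h\mid x)\triangleq\langle\nabla f^0(x),h\rangle+\tfrac12\gamma|h|^2, \tag{2.1a}$$

$$\tilde f^j(h\mid x)\triangleq f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac12\gamma|h|^2,\qquad j\ge1. \tag{2.1b}$$

For $x\in X$, the direction $\bar h(x)$ of the method of centers is the minimizer in

$$\theta(x)\triangleq\min_h\max_{0\le j\le p}\tilde f^j(h\mid x)\le0. \tag{2.2a}$$

By duality, with $\Sigma$ the unit simplex in $\mathbb R^{p+1}$,

$$|\theta(x)|=\min_{\mu\in\Sigma}\Big\{\sum_{j\ge1}\mu^j|f^j(x)|+\frac1{2\gamma}\Big|\sum_{j\ge0}\mu^j\nabla f^j(x)\Big|^2\Big\}. \tag{2.2b}$$

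If $\mu$ solves (2.2b), then $\gamma\bar h=-\sum_j\mu^j\nabla f^j(x)$, and $\tilde f^j(\bar h\mid x)=\theta(x)$ whenever $\mu^j>0$. The function $\theta$ is continuous on $X$, and its zeros are the Fritz John points.

The generalized quadratic program at $x\in X$ is

$$\mathrm{GQP}(x):\qquad-\omega(x)\triangleq\min_h\{\tilde f^0(h\mid x)\mid\tilde f^j(h\mid x)\le0,\ j=1,\dots,p\}. \tag{2.3}$$

Since $h=0$ is feasible, it has a unique solution $h(x)$, and $|h(x)|\le2|\nabla f^0(x)|/\gamma$. From a feasible start, Algorithm 3.1 of [Wie.1] takes the following form.

**Algorithm 2.1**

*Data:* $x_0\in X$; $\beta\in(0,1)$; $\gamma>0$; $i=0$.

*Step 1:* Let $d_i=h(x_i)$.

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which $x_i+\lambda d_i\in X$ and $f^0(x_i+\lambda d_i)-f^0(x_i)\le\lambda\tilde f^0(d_i\mid x_i)$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_id_i$, increase $i$, and repeat. □

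The implementable method, Algorithm 5.1 of [Wie.1], differs only in Step 1. We use it in Section 5.

**Algorithm 2.2:** Proceed as in Algorithm 2.1, but choose $d_i$ as follows. Let $\mu$ solve (2.2b) at $x_i$. Project $\nabla f^0(x_i)+\gamma\bar h(x_i)$ onto the orthogonal complement of the vectors $\nabla f^j(x_i)-\nabla f^l(x_i)$ with $j,l\ge1$ and $\mu^j,\mu^l>0$. Call the projection $\Delta$. Let $d_i$ solve GQP$(x_i)$ restricted to $\bar h(x_i)+\mathbb R\Delta$. □

Because $\bar h(x_i)$ is feasible for GQP$(x_i)$, both algorithms satisfy

$$\tilde f^0(d_i\mid x_i)\le\theta(x_i). \tag{2.4}$$

Let $M$ be a Lipschitz constant for the gradients on a convex set containing $x$ and $x+h(x)$ for all $x\in L$. For $0\le\lambda\le\min\{1,\gamma/M\}$ and $j\ge1$,

$$f^j(x+\lambda h(x))\le(1-\lambda)f^j(x)+\lambda\tilde f^j(h(x)\mid x)\le0,$$

and likewise $f^0(x+\lambda h(x))-f^0(x)\le-\lambda\omega(x)$. Hence Algorithm 2.1 satisfies

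$$e(x_{i+1})\le e(x_i)-\lambda_*\omega(x_i), \tag{2.5}$$

where $\lambda_*=1$ if $\gamma\ge M$ and $\lambda_*=\beta\gamma/M$ otherwise.

## 3. RATE OF CONVERGENCE UNDER ERROR BOUNDS

Let $a,b,q>0$ and $\nu\in[0,1)$. For $x\in X$ and $u\in\mathbb R^p_+$, define

$$r(x,u)\triangleq\Big|\nabla f^0(x)+\sum_{j\ge1}u^j\nabla f^j(x)\Big|,\qquad s(x,u)\triangleq\sum_{j\ge1}u^j|f^j(x)|.$$

Our two hypotheses are

$$|\theta(x)|\ge a^2e(x)^q\qquad\forall x\in L, \tag{3.1a}$$

$$r(x,u)\ge b\,e(x)^\nu\quad\text{or}\quad s(x,u)\ge b\,e(x)\qquad\forall x\in L,\ u\in\mathbb R^p_+. \tag{3.1b}$$

The next proposition shows that they require no constraint qualification, and that $\nu$ can be read off from the growth of the cost. A sharp minimizer gives $\nu=0$, and quadratic growth gives $\nu=\frac12$. The proof is a curve selection argument of the kind used for Łojasiewicz inequalities.

**Proposition 3.1:** *Suppose that* (i) *each $f^j$ is real analytic or semialgebraic, and* (ii) *$L$ contains only one Fritz John point, $\hat x$. Then*

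(a) *(3.1a) holds for some $a$ and $q$;*

(b) *for some rational $\nu\in[0,1)$, $|x-\hat x|=O(e(x)^{1-\nu})$ on $L$;*

(c) *for every such $\nu$, (3.1b) holds for some $b$.*

**Proof:** By (ii), $\hat x$ is the only zero of $\theta$ in $L$ and the only zero of $e$ in $L$. Parts (a) and (b) therefore follow from Theorem A.1(a).

For (c), define for each positive $t\in e(L)$

$$b(t)\triangleq\inf\{\max\{r(x,u)/t^\nu,\ s(x,u)/t\}\mid x\in L,\ e(x)=t,\ u\ge0\},$$

and suppose that $\inf_tb(t)=0$. Taking $\mu$ proportional to $(1,u)$ in (2.2b) gives $|\theta|\le s+r^2/(2\gamma)$. By (a), $b(t)$ is therefore bounded away from zero when $t$ is. Theorem A.1(b,c) now shows that $b(t)$ is defined for all small $t>0$ and tends to zero. It also provides definable curves $x(t)\in L$ and $u(t)\ge0$ along which

$$e(x(t))=t,\qquad r=o(t^\nu),\qquad s=o(t).$$

Apply Theorem A.1(c) to the coordinates of $x(t)-\hat x$ and to the functions $f^j(x(t))$. This gives $|x'(t)|\le Ct^{-\nu}$ and $|\frac d{dt}f^j(x(t))|\le C|f^j(x(t))|/t$. Hence

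$$1=\frac d{dt}f^0(x(t))=\Big\langle\nabla f^0+\sum_{j\ge1}u^j\nabla f^j,\ x'\Big\rangle-\sum_{j\ge1}u^j\frac d{dt}f^j(x(t))\le C\frac r{t^\nu}+C\frac st.$$

The right-hand side tends to zero, a contradiction. □

Inequality (2.4) gives only $\omega\ge|\theta|$. The following lemma shows that the GQP step gains a square root.

**Lemma 3.1:** *Suppose that $x\in X$ and $\theta(x)<0$. Then there is a $u\in\mathbb R^p_+$ such that*

$$\omega(x)\ge s(x,u)\qquad\text{and}\qquad\omega(x)\ge r(x,u)\sqrt{|\theta(x)|/(2\gamma)}. \tag{3.2}$$

**Proof:** The vector $\bar h(x)$ is a Slater point of GQP$(x)$, so this convex program has a Kuhn-Tucker multiplier $u$. With $\Lambda\triangleq1+\sum_ju^j$,

$$-\omega(x)=\min_h\Big\{\tilde f^0(h\mid x)+\sum_{j\ge1}u^j\tilde f^j(h\mid x)\Big\}=-s(x,u)-\frac{r(x,u)^2}{2\gamma\Lambda}.$$

Thus $\omega\ge s$ and $\omega\ge r^2/(2\gamma\Lambda)$. Evaluating the expression in braces at $\bar h(x)$ gives $\omega\ge\Lambda|\theta|$. Multiplying the last two inequalities eliminates $\Lambda$ and proves (3.2). □

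**Theorem 3.1:** *Suppose that (3.1a-b) hold and that Algorithm 2.1 constructs $\{x_i\}$. Let $e_i=e(x_i)$ and $\kappa\triangleq q/2+\nu-1$. Then*

$$e_{i+1}\le e_i-\lambda_*\min\Big\{be_i,\ \frac{ab}{\sqrt{2\gamma}}\,e_i^{1+\kappa}\Big\}. \tag{3.3}$$

*In particular, $e_k\to0$ linearly if $\kappa\le0$, and $e_k=O(k^{-1/\kappa})$ if $\kappa>0$.*

**Proof:** We may assume that $e_i>0$, so that $\theta(x_i)<0$. Apply (3.1b) to the multiplier of Lemma 3.1, and then use (3.1a) and (2.5). This gives (3.3).

Since $e_i\le e_0$, there is a $c>0$ such that the decrease in (3.3) is at least $ce_i$ if $\kappa\le0$, and at least $ce_i^{1+\kappa}$ if $\kappa>0$. In the second case $e_{i+1}^{-\kappa}\ge e_i^{-\kappa}+\kappa c$ as long as $e_{i+1}>0$. □

## 4. A MATCHING LOWER BOUND

We normalize by taking $\gamma=1$. Let $\mathcal P_n(q,\nu,a,b)$ be the class of problems (1.1) on $\mathbb R^n$, with feasible starting points, such that all gradients are 1-Lipschitz on $\mathbb R^n$, $L$ is compact, $e(x_0)\le1$, and (3.1a-b) hold.

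An *evaluation* may be made at any point of $\mathbb R^n$. It returns the germs of all the functions at that point, and hence their values and all derivatives that exist. Let $\mathcal N(\varepsilon)$ be the least $k$ for which some method, possibly randomized, has the following property. On every problem in the class it makes at most $k$ evaluations and, with probability at least $\frac12$, returns an $x\in X$ with $e(x)\le\varepsilon$. Put

$$J(\varepsilon)\triangleq\int_\varepsilon^1z^{-q/2-\nu}\,dz.$$

**Theorem 4.1:** *Suppose that either* (i) *$\nu=0$ and $q\ge2$, or* (ii) *$\frac12\le\nu<1$ and $q\ge2\nu$. Then there are $c_0,c_1\in(0,1)$, depending only on $q$ and $\nu$, such that for all $n\ge4$, $0<a\le b\le c_0$ and $0<\varepsilon\le\frac12$,*

$$c_1\frac{J(\varepsilon)}{ab}\le\mathcal N(\varepsilon)\le3\frac{J(\varepsilon)}{ab}. \tag{4.1}$$

*Algorithm 2.1 achieves the upper bound, using only values and gradients at feasible points. The lower bound holds even if $p=1$ and the method is given the cost function and the optimal value.*

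We first isolate a search game, which will be used again in Section 5. Let $\xi_1,\xi_2,\dots$ be a finite or infinite sequence of independent random variables. A *query* consists of an index $I\in\{0,1,\dots,\infty\}$ and an event $S$ determined by $(\xi_i)_{i\le I}$. If $S$ occurs, the query is a *hit* and the searcher is told $(\xi_i)_{i\le I}$. Otherwise the searcher is told only that it missed. Let $H_k$ be the largest index of a hit among the first $k$ queries, or $0$ if there is none.

**Lemma 4.1:** *Suppose that every permitted query satisfies*

$$\Pr(S\mid\xi_1,\dots,\xi_F)\le D\,(I-F)^{-3/2} \tag{4.2}$$

*for all $0\le F<I$ and all values of $\xi_1,\dots,\xi_F$, where the right-hand side is $0$ if $I=\infty$. Then every adaptive randomized searcher satisfies*

(a) $\mathbb E H_k\le8Dk$ *for all $k$, and*

(b) $\limsup_kH_k/k\le8D$ *almost surely.*

**Proof:** By conditioning on its random seed, we may assume that the searcher is deterministic. Misses carry information, and we control it by disclosing additional variables.

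We maintain a *frontier* $F$, initially $0$, and disclose $\xi_1,\dots,\xi_F$. After the $k$th query, we first raise $F$ to $I_k$ if that query was a hit with $I_k>F$. Let $Z_k\ge0$ be the amount of this increase. We then increase $F$ by one for as long as

$$\sum_{j\le k,\ I_j>F}D\,(I_j-F)^{-3/2}>\tfrac12. \tag{4.3}$$

Call the resulting frontier $F_k$. Clearly $H_k\le F_k$.

Each unit increase takes place at a different value of $F$. The left-hand side of (4.3) is nondecreasing in $k$, and its sum over all $F\ge0$ is at most $kD\sum_{l\ge1}l^{-3/2}\le3Dk$. There are therefore at most $6Dk$ unit increases up to time $k$, and

$$H_k\le6Dk+Z_1+\dots+Z_k. \tag{4.4}$$

Consider the history up to time $k$, including the disclosures. Every query of index greater than $F_k$ was a miss. A sequence $\xi$ produces this history if and only if its first $F_k$ terms have the disclosed values and all those queries miss. Hence, given the history, the remaining variables have their original law conditioned on those misses. Since (4.3) fails at $F_k$, the conditioning event has probability at least $\frac12$ by (4.2) and the union bound.

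It follows that a new query of index $F_k+l$, $l\ge1$, hits with conditional probability at most $2Dl^{-3/2}$. In particular, queries of infinite index almost surely miss, and

$$\mathbb E[Z_{k+1}\mid\text{history}]\le\mathbb E[Z_{k+1}^{3/2}\mid\text{history}]\le2D.$$

Together with (4.4), this proves (a). Part (b) follows by applying Theorem A.4 to the variables $Z_k$ minus their conditional means. □

**Proof of Theorem 4.1:** In both cases $\kappa\ge0$. Since $\gamma=M=1$, Algorithm 2.1 takes unit steps and needs one evaluation per iteration. By (3.3), $e_i-e_{i+1}\ge ab\,e_i^{1+\kappa}/\sqrt2$. While the error is positive, each iteration therefore increases $J(e_i)$ by at least $ab/\sqrt2$. Thus $\lceil\sqrt2J(\varepsilon)/(ab)\rceil$ evaluations suffice. As $J(\varepsilon)\ge\ln2$, the upper bound follows.

For the lower bound, let

$$m\triangleq1/(1-\nu),\qquad A\triangleq Ka,\qquad B\triangleq Kb.$$

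The hypotheses imply that $m=1$ or $m\ge2$, that $mq\ge2$, and that $q\ge\max\{1,2\nu\}$. Below, $C$ denotes constants that depend only on $q$ and $\nu$, provided that $A\le B\le1$. We choose $K\ge1$ large in terms of these constants. We then choose $c_0$ so that $B\le Kc_0$ is as small as required.

*Construction.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix three smooth functions:

- $\tau$ is odd, bounded and strictly increasing, has bounded first and second derivatives, and equals the identity on $[-1,1]$;
- $\eta$ is nondecreasing, equals $0$ on $(-\infty,\frac13]$, and equals $1$ on $[\frac23,\infty)$;
- $\chi$ is nondecreasing, equals the identity on $[0,2]$, and equals $3$ on $[4,\infty)$.

Define

$$P(t)\triangleq\operatorname{sgn}(t)|\tau(Bt)|^m,\qquad W(t)\triangleq A^2\operatorname{sgn}(t)|P(t)|^q, \tag{4.5a}$$

$$w\triangleq\sqrt{\max\{W,0\}},\qquad\rho\triangleq\sqrt{w^2+A^2\varepsilon^q}. \tag{4.5b}$$

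Let $t_0=1/B$. On $(0,t_0]$ we have $0<P\le1$ and, for small $B$,

$$P'=mBP^\nu,\qquad w=AP^{q/2},\qquad w'=\frac{qwP'}{2P}=\frac{mq}2ABP^\kappa\le\frac12. \tag{4.6}$$

Set $w_i\triangleq w(t_{i-1})$ and $t_i\triangleq t_{i-1}-w_i$ for $i\ge1$. By (4.6), the $t_i$ are positive and decrease to $0$, and $w_i/2\le w\le w_i$ on $[t_i,t_{i-1}]$. Let $N$ be the last index with $P(t_N)>\varepsilon$. Then

$$2(N+1)\ge\int_{t_{N+1}}^{t_0}\frac{dt}{w(t)}\ge\frac{J(\varepsilon)}{mAB}. \tag{4.7}$$

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{-1,1\}^3\times\{0\}^{n-4}$, and put

$$Y(t)\triangleq\sum_{i=1}^Nw_i\,\eta\Big(\frac{t_{i-1}-t}{w_i}\Big)\xi_i,\qquad v\triangleq y-Y(t), \tag{4.8a}$$

$$g(t,y)\triangleq\rho(t)^2\chi\big(|v|^2/\rho(t)^2\big)-W(t). \tag{4.8b}$$

The problem has $f^0(t,y)=P(t)$, $f^1=g/C_1$ and $x_0=(t_0,0)$, with $C_1\ge1$ specified below.

If $|v|^2\ge2\rho^2$, then $g\ge2\rho^2-W>0$. Otherwise $g=|v|^2-W$. Hence

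$$X=\{(t,y)\mid t\ge0,\ |v|\le w(t)\},$$

and $g=|v|^2-W$ on a neighborhood of $X$. The set $L=X\cap\{t\le t_0\}$ is compact, the unique minimizer is $\hat x=(0,Y(0))$, and $e=P$. In particular, $e(x_0)=1$.

*Smoothness.* Since $m=1$ or $m\ge2$, the function $P'$ is $CB^2$-Lipschitz, and so is 1-Lipschitz for small $B$. Since $mq\ge2$, the functions $w$, $W'$ and $(w^2)'$ are $C$-Lipschitz. Thus $|\rho'|\le C$, and almost everywhere

$$|\rho\rho''|=|\tfrac12(w^2)''-\rho'^2|\le C.$$

Because $P(t_{i-1})>\varepsilon$ for $i\le N$, we also have

$$\rho(t)\le\sqrt2\,w_i\qquad\text{for }t\le t_{i-1},\ 1\le i\le N. \tag{4.9}$$

On $[t_i,t_{i-1}]$ we have $|Y'|\le C$ and $|Y''|\le C/w_i$, and $Y$ is locally constant outside $[t_N,t_0]$. Therefore $\rho|Y''|\le C$ everywhere.

The function $\Phi(\rho,v)=\rho^2\chi(|v|^2/\rho^2)$ is smooth for $\rho>0$, homogeneous of degree two, and equal to $3\rho^2$ for $|v|\ge2\rho$. Hence $|\nabla\Phi|\le C\rho$ and $\|\nabla^2\Phi\|\le C$. By the chain rule, $\nabla g$ is locally Lipschitz, and almost everywhere

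$$\|\nabla^2g\|\le C(1+|\rho'|+|Y'|)^2+C\rho(|\rho''|+|Y''|)+|W''|\le C.$$

We take $C_1\ge1$ to be this last bound.

*The error bounds.* Both are trivial at $\hat x$, so let $x\in L$ have $t>0$. For $\mu^0,\mu^1\ge0$, put

$$V\triangleq\mu^0\nabla f^0(x)+\mu^1\nabla g(x),\qquad G\triangleq\mu^1|g(x)|=\mu^1(w^2-|v|^2).$$

The $y$-component of $V$ is $2\mu^1v$, and $|v|\le w$. Therefore

$$\mu^1w^2=G+\mu^1|v|^2\le G+\tfrac12w|V|. \tag{4.10a}$$

The inner product of $V$ with $(1,Y'(t))$ is

$$\mu^0P'-\mu^1W'=P'(\mu^0-q\mu^1w^2/P),$$

and it is at most $C|V|$. By (4.6), $qw/(2P)\le1/P'$. Combining these facts with (4.10a) gives

$$\mu^0\le C\Big(\frac{|V|}{P'}+\frac GP\Big). \tag{4.10b}$$

Take $\mu^0=1$ and $\mu^1=u/C_1$, so that $|V|=r(x,u)$ and $G=s(x,u)$. If both alternatives in (3.1b) failed, (4.10b) would give $1\le C(1/K+b)$. This is false for large $K$ and small $c_0$, which proves (3.1b).

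Next, $w\le P'$ and $w^2\le P$, because $A\le B\le1$, $q\ge\max\{1,2\nu\}$ and $P\le1$. Multiplying (4.10b) by $w^2$ and adding (4.10a) gives

$$(\mu^0+\mu^1)w^2\le C(w|V|+G).$$

The weights in (2.2b) correspond to $\mu^0+C_1\mu^1=1$, and so satisfy $\mu^0+\mu^1\ge1/C_1$. For these weights, Young's inequality yields $w^2\le C(G+\frac12|V|^2)$. Thus

$$|\theta(x)|\ge w^2/C=K^2a^2e(x)^q/C,$$

which gives (3.1a) for large $K$. Every realization of $\xi$ therefore defines a problem in the class.

*Counting evaluations.* Give the point $(t,y)$ the index $I=0$ if $t\ge t_0$, the index $I=i$ if $t_i\le t<t_{i-1}$ with $i\le N$, and the index $I=N$ if $t<t_N$. Let $S$ be the event $|y-Y(t)|\le2\rho(t)$.

The event $S$ and the germ of $g$ at the point are determined by $\xi_1,\dots,\xi_I$. If $S$ fails, the germ is that of $3\rho^2-W$, which does not depend on $\xi$. Hence any method can be simulated by a searcher in the game, with one query per evaluation.

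To verify (4.2), let $l=I-F\ge2$ and condition also on $\xi_I$. Each of the first three coordinates of $Y(t)$ is then a constant plus a sum of $l-1$ independent signs with coefficients at least $w_I$. These three coordinates are independent. By (4.9), a hit confines each of them to an interval of length $4\sqrt2w_I<6w_I$. By Theorem A.2, the probability of a hit is at most

$$\big(3(l-1)^{-1/2}\big)^3\le77\,l^{-3/2}.$$

The bound $77\,l^{-3/2}$ is trivial for $l=1$, so (4.2) holds with $D=77$.

Suppose that a method using $k$ evaluations succeeds with probability at least $\frac12$ on every problem. Count its output as query $k+1$. A feasible point with error at most $\varepsilon$ is a hit of index $N$. By Lemma 4.1(a),

$$N/2\le\mathbb EH_{k+1}\le8D(k+1).$$

By (4.7), $N+1\ge J(\varepsilon)/(2mK^2ab)$. This last quantity exceeds $2+32D$ if $c_0$ is small, and then $k\ge J(\varepsilon)/(64mK^2D\,ab)$. □

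Any point within distance $a\varepsilon^{q/2}$ of $\hat x$ is also a hit of index $N$, since $A\varepsilon^{q/2}<w(t_N)\le t_N/2$. The lower bound in (4.1) therefore holds as well for locating the minimizer to that accuracy, even when the output may be infeasible.

## 5. THE KUHN-TUCKER PROBLEM

For a function $\varphi:\mathbb R\to\mathbb R$ with Lipschitz derivative, consider the planar problem

$$\mathrm{KT}(\varphi):\qquad\min\{t\mid y-\varphi(t)-t^3\le0,\ \ \varphi(t)-y\le0\}. \tag{5.1}$$

Its feasible set is $\{0\le y-\varphi(t)\le t^3\}$, its cost error is $t$, and its only Fritz John point is $(0,\varphi(0))$. The problem KT$(0)$ is the classical example of [Kuh.1], with the cusp moved to the origin. We omit a bound on $t$ that is inactive at the solution. Throughout this section, $x_0=(t_0,y_0)$ is feasible and $t_0>0$.

For KT$(0)$, Proposition 3.1 gives (3.1b) with $\nu=0$. Moreover, (3.1a) holds with $q=3$. Indeed, if the gradient term in (2.2b) is small, then $\mu^1$ and $\mu^2$ are both bounded away from zero, while $|f^1|+|f^2|=t^3$. Theorem 3.1 thus gives the error bound $O(k^{-2})$. We now find the exact asymptotics.

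**Theorem 5.1:** *Suppose that $\varphi'$ is $\gamma$-Lipschitz, and that Algorithm 2.1 or Algorithm 2.2 constructs the points $x_k=(t_k,y_k)$ in solving* KT$(\varphi)$. *Then*

(a) *every unit step is accepted, so that no infeasible point is evaluated, and*

(b) $\displaystyle\lim_{k\to\infty}k^2t_k=4\gamma\,(1+\varphi'(0)^2).$

**Proof:** (a) Let $x=(t,y)$ be feasible with $t>0$, and put $\zeta=y-\varphi(t)\in[0,t^3]$. For $h=(h_t,h_y)$, write $h_\perp=h_y-\varphi'(t)h_t$. Then

$$\tilde f^1=\zeta-t^3+h_\perp-3t^2h_t+\tfrac12\gamma|h|^2,\qquad\tilde f^2=-\zeta-h_\perp+\tfrac12\gamma|h|^2, \tag{5.2a}$$

$$\tilde f^1+\tilde f^2=\gamma|h|^2-3t^2h_t-t^3. \tag{5.2b}$$

The search direction $d$ is feasible for GQP$(x)$, and $d_t\le\theta(x)<0$ by (2.4). It follows from (5.2a-b) that

$$d_t\ge-t/3,\qquad\gamma|d|^2\le t^3,\qquad|d_\perp|\le t^3. \tag{5.3}$$

In particular, $t+d_t>0$. Since $-t^3$ is concave for $t\ge0$ and $\varphi'$ is $\gamma$-Lipschitz, $f^j(x+d)\le\tilde f^j(d\mid x)\le0$ for $j=1,2$. The cost is linear, so the unit step passes both tests in Step 2.

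(b) We have $t_{k+1}\le t_k+\theta(x_k)$, so $\theta(x_k)\to0$. By compactness, $t_k\to0$. Put $\bar\gamma=\gamma(1+\varphi'(0)^2)$. As $t\to0$, (5.3) gives

$$-d_t\le(1+o(1))\,t^{3/2}/\sqrt{\bar\gamma}. \tag{5.4}$$

For the reverse inequality, consider the line

$$\Gamma\triangleq\{h\mid\tilde f^1=\tilde f^2\}=\{h\mid h_\perp=\tfrac12t^3-\zeta+\tfrac32t^2h_t\}.$$

We claim that Algorithm 2.2 searches exactly this line when $t$ is small. Taking $\mu=(0,\frac12,\frac12)$ in (2.2b) shows that $|\theta|=O(t^3)$. Hence every optimal $\mu$ satisfies

$$-\gamma\bar h=\big(\mu^0-3t^2\mu^1-\varphi'(t)(\mu^1-\mu^2),\ \mu^1-\mu^2\big)=O(t^{3/2}).$$

Thus $\mu^1,\mu^2\to\frac12$. Both are eventually positive, and then $\bar h\in\Gamma$. The vector $\Delta$ is the projection of $(1,0)+o(1)$ onto the direction $(1,\varphi'(t)+\frac32t^2)$ of $\Gamma$, so it is nonzero. This proves the claim.

Fix $\alpha\in(0,1)$, and let $h\in\Gamma$ have $h_t=-\alpha t^{3/2}/\sqrt{\bar\gamma}$. By (5.2b),

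$$2\tilde f^1=2\tilde f^2=(\alpha^2-1+o(1))\,t^3,$$

so $h$ is feasible for GQP$(x)$ when $t$ is small. For either algorithm, therefore,

$$d_t\le\tilde f^0(d\mid x)\le\tilde f^0(h\mid x)=-\alpha t^{3/2}/\sqrt{\bar\gamma}+O(t^3).$$

Since $\alpha$ is arbitrary, equality holds in (5.4). Consequently

$$t_{k+1}^{-1/2}-t_k^{-1/2}\to1/(2\sqrt{\bar\gamma}),$$

which proves (b). □

In particular, $t_{k+1}/t_k\to1$, and the convergence is not linear. The run tabulated in [Wie.1] covers 15 gradient evaluations and chooses trial steps by interpolation. Theorem 5.1 concerns the algorithm as stated there.

The advantage over the method of centers seen in that experiment is nevertheless real. On KT$(0)$, every optimal $\mu$ has $\mu^0>0$, since otherwise $\bar h_t\ge0$. Hence

$$-\bar h_t=|\theta|+\tfrac12\gamma|\bar h|^2\le2|\theta|=O(t^3).$$

With step sizes at most one, the error of that method is therefore at least of order $k^{-1/2}$.

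Let $\mathcal F_\delta$ be the set of functions $\varphi$ that have a $\delta$-Lipschitz derivative and vanish on $[t_0,\infty)$. The next theorem shows that the constant $4\gamma$ cannot be improved by any deterministic first-order method that shares the feasibility property in Theorem 5.1(a).

**Theorem 5.2:** *Suppose that a deterministic method uses values and gradients and, when started at $x_0$, evaluates only at feasible points of* KT$(\varphi)$, *for every $\varphi\in\mathcal F_\gamma$. Then, on* KT$(0)$, *its $k$th evaluation point after $x_0$ has cost at least*

$$\Big(t_0^{-1/2}+\frac k{2\sqrt\gamma}\Big)^{-2}=\frac{4\gamma+o(1)}{k^2}. \tag{5.5}$$

**Proof:** Run the method on KT$(0)$. Let $\sigma\in(0,t_0]$ be the smallest cost encountered so far, and suppose that the next point $(t,y)$ has $t<\sigma$. The two functions

$$\varphi_\pm(z)=\pm\tfrac12\gamma\max\{\sigma-z,0\}^2$$

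belong to $\mathcal F_\gamma$ and produce the same answers as $\varphi=0$ at all previous points. Hence $(t,y)$ is feasible for both of them, which means that

$$\tfrac12\gamma(\sigma-t)^2\le y\le t^3-\tfrac12\gamma(\sigma-t)^2.$$

Thus $t>0$ and $\sigma-t\le t^{3/2}/\sqrt\gamma$. It follows that

$$t^{-1/2}-\sigma^{-1/2}\le\frac{\sigma-t}{2t^{3/2}}\le\frac1{2\sqrt\gamma}.$$

Induction gives (5.5). □

A method might try to do better by risking long steps and discarding those that turn out to be infeasible, as a backtracking search does. The last theorem shows that this does not improve the order of convergence, even with randomization and even if the bending is arbitrarily slight. In contrast with Theorem 4.1, one random problem serves for all $k$.

**Theorem 5.3:** *For every $\delta>0$ there is a probability distribution on $\mathcal F_\delta$ with the following property. Suppose that a method, possibly randomized, receives the germs of the functions at feasible points, and learns at any other point only that it is infeasible. Let $T_k$ be the least cost among $x_0$ and the feasible points in its first $k$ evaluations on* KT$(\varphi)$. *Then, almost surely,*

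$$\liminf_{k\to\infty}k^2T_k\ge10^{-6}\delta. \tag{5.6}$$

**Proof:** Choose an integer $i_0\ge1$ with $\delta/i_0^2\le t_0$. Put

$$\sigma_i=\delta/(i+i_0)^2,\qquad\ell_i=\sigma_{i-1}-\sigma_i.$$

The $\ell_i$ decrease, and $\ell_i\ge2\delta/(i+i_0)^3$. Hence

$$\sigma_{i-1}^3\le64\delta^3/(i+i_0)^6\le16\,\delta\ell_i^2. \tag{5.7}$$

Let the $\xi_i$ be independent and uniform on $[-1,1]$. Define $\varphi\in\mathcal F_\delta$ by $\varphi''=\delta\xi_i$ on $(\sigma_i,\sigma_{i-1})$ and $\varphi''=0$ outside $[0,\sigma_0]$.

Give the point $(t,y)$ the index $I$ if $\sigma_I<t\le\sigma_{I-1}$, the index $\infty$ if $t=0$, and the index $0$ otherwise. Let $S$ be the event that the point is feasible. At a hit, the germs are determined by $(\xi_i)_{i\le I}$. The method can therefore be simulated in the game of Lemma 4.1.

We verify (4.2). It holds for $I=\infty$, because $\varphi(0)$ has a continuous distribution given $\xi_1,\dots,\xi_F$. For finite $I\ge1$, Taylor's formula gives

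$$\varphi(t)=\int_t^{\sigma_0}(z-t)\varphi''(z)\,dz=\sum_{i\le I}\alpha_i\xi_i,$$

where, for $i<I$,

$$\alpha_i\ge\delta\ell_i\Big(\tfrac12\ell_i+\sum_{i<j<I}\ell_j\Big)\ge\tfrac12\delta\ell_I^2(I-i).$$

If $l=I-F\ge2$, it follows that

$$\sum_{F<i<I}\alpha_i^2\ge\delta^2\ell_I^4(l-1)^3/12\ge\delta^2\ell_I^4l^3/96.$$

By Theorem A.3, the density of $\varphi(t)$ given $\xi_1,\dots,\xi_F$ is at most $\sqrt{48}/(\delta\ell_I^2l^{3/2})$. A hit requires $\varphi(t)\in[y-t^3,y]$, and by (5.7) this interval has length at most $16\delta\ell_I^2$. Thus (4.2) holds with $D=111$, the case $l=1$ being trivial.

Finally, $T_k\ge\sigma_{H_k}=\delta/(H_k+i_0)^2$. Lemma 4.1(b) gives $\liminf_kk^2T_k\ge\delta/888^2$, which implies (5.6). □

The restriction on infeasible points in Theorem 5.3 cannot simply be dropped, since one constraint value at $t=0$ reveals $\varphi(0)$. Theorem 4.1, with $q=3$ and $\nu=0$, shows that such information does not improve the order $k^{-2}$ on the whole class of problems with the same exponents, when $n\ge4$.

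## 6. CONCLUSION

The linear rate of [Wie.1] does not extend to the Kuhn-Tucker cusp. What survives without a constraint qualification is the square-root gain of Lemma 3.1. For the exponents covered by Theorem 4.1, no method improves on the resulting worst-case complexity by more than a constant factor. At the cusp itself, the GQP method also has the best constant among the methods considered in Theorem 5.2.

We have not proved a lower bound for $0<\nu<\frac12$, nor an analogue of Theorem 4.1 for $n<4$. Our hard problems have Lipschitz gradients but are not analytic. The general upper bound concerns exact solution of the GQP subproblem; Algorithm 2.2 was analyzed only on the problems (5.1).

## 7. APPENDIX

In the first theorem, *definable* means globally subanalytic. This class contains the semialgebraic functions and the restrictions of real analytic functions to compact balls. It is closed under definitions by first-order formulas, and hence under derivatives and infima.

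**Theorem A.1** [Dri.1]:

(a) *If $f$ and $g$ are continuous and definable on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^N\le C|f|$ for some positive integer $N$ and some $C$.*

(b) *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.*

(c) *For small $t>0$, a definable function $g(t)$ is either identically zero or given by a convergent Puiseux series. In particular, it has a limit in $[-\infty,\infty]$ at $0$, and $|g'(t)|\le C|g(t)|/t$ for small $t$.* □

**Theorem A.2** [Erd.1]: *Suppose that $\alpha_1,\dots,\alpha_l\ge w>0$ and that the $\xi_i$ are independent uniform signs. Then $\sum_i\alpha_i\xi_i$ lies in any given open interval of length $2w$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le l^{-1/2}$.* □

**Theorem A.3** [Bal.1]: *Suppose that $\alpha\in\mathbb R^l\setminus\{0\}$ and that the $\xi_i$ are independent and uniform on $[-1,1]$. Then the density of $\sum_i\alpha_i\xi_i$ is at most $1/(\sqrt2|\alpha|)$.* □

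**Theorem A.4** [Hal.1, a case of Theorem 2.18]: *Suppose that the $U_k$ are martingale differences with $\sup_k\mathbb E|U_k|^{3/2}<\infty$. Then $(U_1+\dots+U_k)/k\to0$ almost surely.* □
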